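\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Likelihood-Ratio View of the Uniform Identifiability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal account of multitask learning needs latent factors that can be recovered without mixing. Chen et al.\ characterize when this is possible in their meta Structural Causal Model: no two factors may feed the same set of tasks. We give a short proof. The likelihood ratio between two datasets is a product of independent terms of mean one, one for each factor. Conditioning on the noiseless target of a task keeps the terms that the task uses, and dividing keeps the others. Doing this once per task isolates any factor and determines its sufficient statistics up to an invertible affine map. The original statement asks for the linear part to be a permutation matrix, which is false as printed. We give counterexamples, and we prove the block-permutation form directly in the two cases for which the original proof cites earlier theorems.
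\end{abstract}

\section{Introduction}

Instruction tuning trains one model on many tasks, each of which depends on only some properties of the input. Chen et al.~\cite{chen} describe this situation by a \textbf{meta Structural Causal Model (meta-SCM)}, in which all latent factors generate the source and a subset of them generates each target. Their main result is the \textbf{Uniform Identifiability Condition (UIC)}: the factors are identifiable exactly when the task--factor adjacency matrix has distinct columns \cite[Theorems 3.6 and 3.7]{chen}.

Their proof writes density equations, with Jacobians, for the source, the targets and pairs of targets, and then subtracts them repeatedly. Two counting lemmas and a construction of $3^m$ sets, for $m$ tasks, relate these subtractions to the columns. Three results of Khemakhem et al.~\cite{ivae} finish the argument.

We replace this by one observation. Let $R_U$ be the likelihood ratio, between two datasets, of the factors with indices in $U$. If $L_S$ denotes the parents of a target, then
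\[
R_{U\cap S}=\E[R_U\mid L_S],\qquad R_{U\setminus S}=R_U/R_{U\cap S}.
\]
Two models that fit the data agree on the full ratio and on what it means to condition on $L_S$. So they agree on everything that these two operations produce.

Our contributions are the following. (i) We prove both directions of the UIC, for every graph and all latent dimensions, with each factor recovered up to an invertible affine map of its own statistics. The proof uses no derivative, no counting and no earlier identifiability theorem. (ii) We reduce that map to a block permutation in the two cases that Chen et al.\ take from \cite{ivae}. Here we assume regular priors in place of smooth generating functions. (iii) We show that the literal statement in \cite{chen} is false, so that rescaling must be allowed and the permutation form needs an extra hypothesis.

\section{Related Work}

\textbf{Identifiability Analysis.} Comparing log-densities across environments and inverting a matrix of parameter differences goes back to Hyv\"arinen and Morioka~\cite{tcl}. Khemakhem et al.~\cite{ivae} combine this with Fourier denoising, and Xi and Bloem-Reddy~\cite{xi} treat generators that are only measurable and injective. The first and third steps of our proof follow these works. The two cases of the permutation result come from Theorems 2 and 3 of \cite{ivae}. For one of them we use the classical cumulant argument behind the Darmois--Skitovich theorem and linear ICA \cite{comon}.

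\textbf{Partially Shared Factors.} Set operations on parent sets appear in the identifiability algebra of Yao et al.~\cite{yao} and in the Venn-diagram analysis of Zheng et al.~\cite{zheng}, both for smooth generators. Cui and Xu~\cite{cui} give a singleton criterion for block-structured factor models. Gao and Sick~\cite{gao} separate coordinates by the channels that measure them, in dynamical systems with conditionally Gaussian innovations. These results concern other models or other notions of recovery.

The closest work is \cite{chen} itself, and we know of no other proof of its theorem. Our division is the multiplicative form of its subtraction, and our necessity proof is its exchange argument, applied to a single coordinate. The step we add is conditioning the likelihood ratio, which supplies the equation for every intersection directly.

\section{Problem Formulation and Theory}

This section fixes the model and states the results. Complete proofs are in Appendix~\ref{app}.

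\subsection{Meta Structural Causal Model}

There are $n$ vector-valued latent factors $L=(L_1,\dots,L_n)$, $m$ tasks, and datasets $d_0,\dots,d_N$. Write $[n]=\{1,\dots,n\}$ and $L_S=(L_i)_{i\in S}$. Task $t$ uses the factors in $S_t\subseteq[n]$. The matrix $A\in\{0,1\}^{m\times n}$ has $A_{ti}=1$ exactly when $i\in S_t$. The sources and targets are
\begin{equation}\label{eq:scm}
X_t=f_{X_t}(L)+\varepsilon_{X_t},\qquad Y_t=f_{Y_t}(L_{S_t})+\varepsilon_{Y_t}.
\end{equation}
The noises are independent of each other and of $L$, and their laws do not depend on the dataset. In dataset $d$ the factors are independent, with densities
\begin{equation}\label{eq:prior}
p_i(l_i\mid d)=\prod_{j=1}^{\dim l_i}\frac{Q_{i,j}(l_{i,j})}{Z_{i,j}(d)}
\exp\big\langle\lambda_{i,j}(d),T_{i,j}(l_{i,j})\big\rangle .
\end{equation}
Each $T_{i,j}$ is a vector of one or more sufficient statistics. Stacking over $j$ gives vectors $T_i$ and $\lambda_i$ of length $k_i$, and we put $Z_i=\prod_jZ_{i,j}$. All maps are Borel. The laws $\PP_d$ of $L$ have the same null sets, and identities between random variables are meant almost surely.

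\subsection{Uniform Identifiability Condition}

\textbf{Identifiability.} A \emph{fit} is a second model of the form \eqref{eq:scm}--\eqref{eq:prior}, marked by tildes, that gives the observed variables the same joint law in every dataset. It has injective generating functions and the same graph, latent dimensions, noise laws and total number $\sum_ik_i$ of statistics. Its learned factors are read from the denoised source:
\[
\tilde L=\tilde f_{X_t}^{-1}(f_{X_t}(L)).
\]
Step 1 of Appendix~\ref{app:suff} shows that this is well defined and does not depend on $t$.

\begin{definition}[Identifiability]\label{def}
The SCM is \emph{identifiable} if every fit satisfies
\begin{equation}\label{eq:id}
\tilde T_i(\tilde L_i)=P_i\,T_i(L_i)+b_i\qquad\text{for all }i\in[n],
\end{equation}
for some invertible matrices $P_i$ and vectors $b_i$. It is \emph{$\sim_P$ identifiable} if each $P_i$ is moreover a block permutation. This means that $P_i$ becomes a permutation matrix after a change of basis in each $\tilde T_{i,j}$.
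\end{definition}

Equation~\eqref{eq:id} expresses that different factors do not mix. Block permutation is the meaning of $\sim_P$ in \cite{ivae}, from which Chen et al.\ obtain their conclusion. We impose their four assumptions on the true model, in the following form.

\begin{assumption}[Bijective]\label{a1}
Each generating function is a bijection onto its image.
\end{assumption}
\begin{assumption}[Denoising]\label{a2}
The characteristic function of each noise vanishes only on a null set.
\end{assumption}
\begin{assumption}[Transformation]\label{a3}
For each $i$ and each $u\ne0$, the variable $\langle u,T_i(L_i)\rangle$ is not almost surely constant.
\end{assumption}
\begin{assumption}[Variety]\label{a4}
For each $i$, the matrix $H_i=[\lambda_i(d_1)-\lambda_i(d_0),\dots,\lambda_i(d_N)-\lambda_i(d_0)]$ has rank $k_i$.
\end{assumption}

Appendix~\ref{app:dgp} compares the definition and the assumptions with their wording in \cite{chen}. \textbf{The first theorem gives a sufficient condition.}

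\begin{theorem}\label{thm:suff}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\F$ be the smallest family that contains $\emptyset,[n],S_1,\dots,S_m$ and is closed under set difference. If $\F$ contains every singleton, then the SCM is identifiable.
\end{theorem}

\textbf{Proof sketch.} (1) After denoising, $L_{S_t}$ and $\tilde L_{S_t}$ determine each other. (2) Conditioning and dividing show that the two models assign the same likelihood ratio to each factor. (3) The logarithms of these ratios give \eqref{eq:id}. See Appendix~\ref{app:suff}.

\medskip
\textbf{The second theorem shows that the condition is exact.}

\begin{theorem}[UIC]\label{thm:uic}
Under Assumptions \ref{a1}--\ref{a4}, the following are equivalent: (i) the SCM is identifiable; (ii) the columns of $A$ are distinct; (iii) $\F$ contains every singleton; (iv)
\begin{equation}\label{eq:uic}
\mathbf 1\Big(\tfrac1m\big[A^\top A+(J-A)^\top(J-A)\big]-I\Big)=0 .
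\end{equation}
Here $J$ is the $m\times n$ matrix of ones, and $\mathbf 1(\cdot)$ is the entrywise indicator of the value $1$.
\end{theorem}

\textbf{Proof sketch.} (1) Factors with equal columns can trade a coordinate without changing the data. (2) Distinct columns put every singleton in $\F$, and Theorem~\ref{thm:suff} applies. (3) The matrix in \eqref{eq:uic} counts agreements between columns. See Appendix~\ref{app:uic}.

\medskip
\textbf{The permutation form concerns one factor at a time} and does not involve the graph. Call a model \emph{regular} if each latent coordinate takes its values in an open interval on which its density is positive and continuous and its statistics are $C^1$.

\begin{proposition}\label{prop:perm}
Let Assumptions \ref{a1}--\ref{a4} hold, and let a fit satisfy \eqref{eq:id} with $P_i$ invertible. Then $P_i$ is a block permutation in each of these cases:
\begin{enumerate}
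\item[(a)] every coordinate of $L_i$ has at least two statistics, and both models are regular;
\item[(b)] every coordinate of $L_i$ has one statistic, and at most one of the variables $T_{i,j}(L_{i,j})$ is Gaussian under $\PP_{d_0}$.
\end{enumerate}
In a regular model, a non-monotone statistic is never Gaussian. Among regular models, if each true factor falls under (a) or (b), then Theorems \ref{thm:suff} and \ref{thm:uic} hold for $\sim_P$ identifiability.
\end{proposition}

\textbf{Proof sketch.} (a) A sum of independent points on two curves with different tangent directions cannot stay on a curve. (b) Mixing forces two cumulant generating functions to be quadratic. See Appendix~\ref{app:perm}.

\section{Conclusions}

The UIC follows from two operations on a product of likelihood ratios. The graph serves only to isolate a term of that product, and the exponential family serves to read off the statistics from the term.

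As in \cite{chen}, the fit shares the graph and the noise laws of the true model, and the factors carry fixed labels. We have not proved the unconditional permutation claim of \cite{chen}, since it is false. Proposition~\ref{prop:perm} gives sufficient conditions for its block form and does not classify all priors for which that form holds.

\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:dgp} explains the formulation and is not used in the proofs. Appendices \ref{app:suff} and \ref{app:uic} prove the two theorems, and Appendix~\ref{app:perm} proves the proposition.

\textbf{Notations.} Expectations and independence refer to $\PP_{d_0}$. Equalities of $\sigma$-fields hold up to null sets. For measurability we use the standard fact that an injective Borel map between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse \cite[Section 15.A]{kechris}.

\subsection{Data Generating Process}\label{app:dgp}

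The proofs in \cite{chen} also use joint laws of the observed variables, a common graph and common noise laws. Assumption~\ref{a3} is weaker than the strongly exponential property invoked there, which forbids a linear combination of statistics from being constant on any set of positive measure. The assumption of differentiability almost everywhere is not needed for the two theorems. Three further points in the printed statement need correction.

\textbf{Rescaling must be allowed.} Definition 3.1 of \cite{chen} calls $P_i$ a permutation matrix. In any model, replacing $(T,\lambda)$ by $(2T,\lambda/2)$ gives a fit with $P_i=2I$, and Assumption~\ref{a3} makes $P_i$ unique. So no model is identifiable in that literal sense.

\textbf{Block permutation needs an extra hypothesis.} This example is the Gaussian case of \cite[Proposition 1]{ivae}. Take $n=m=1$, $S_1=\{1\}$, $T_1(l)=l$ and $L_1\sim\mathcal N(\mu(d),I_2)$, with means $0,e_1,e_2$ in three datasets. Use identity generators and Gaussian noise. All four assumptions and the UIC hold. Let $O$ be the rotation by $\pi/4$. Then $\tilde L_1=OL_1$, with generators $O^{-1}$ and $\tilde T_1(l)=l$, is a fit with $P_1=O$.

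\textbf{Variety must hold for each factor.} Assumption 3.5 of \cite{chen} displays a single matrix of full column rank, while the proof there inverts each $H_i$. Assumption~\ref{a4} states what that proof uses. Full column rank of the stacked matrix would not suffice. Take three scalar Gaussian factors of variance one, with $T_i(l)=l$, mean vectors $0,e_1,e_2\in\R^3$, $S_1=\{1\}$ and $S_2=\{2\}$. The stacked matrix has full column rank and the UIC holds. Changing the sign of $L_3$ whenever $L_1<0$ preserves every $\PP_d$ and both targets, and the source generators can undo the change. In the resulting fit, $\tilde L_3$ is not a function of $L_3$.

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\begin{proof}
\textbf{Step 1. Denoising.} Stack all observed variables as $F(L)+\varepsilon$. By Assumption~\ref{a2} and independence, the characteristic function of $\varepsilon$ is nonzero almost everywhere. Cancel it from the characteristic function of the data in both models. By continuity, the two noiseless vectors have the same characteristic function, hence the same law, in each dataset.

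Therefore $\tilde L:=\tilde F^{-1}(F(L))$ is defined almost surely and has density $\prod_i\tilde p_i(\cdot\mid d)$ under $\PP_d$. The identity $\tilde F(\tilde L)=F(L)$ reads
\[
\tilde f_{X_t}(\tilde L)=f_{X_t}(L),\qquad \tilde f_{Y_t}(\tilde L_{S_t})=f_{Y_t}(L_{S_t}).
\]
Since all these maps are injective,
\begin{equation}\label{eq:sigma}
\sigma(\tilde L)=\sigma(L),\qquad\sigma(\tilde L_{S_t})=\sigma(L_{S_t})\quad\text{for every }t.
\end{equation}

\textbf{Step 2. Conditioning and dividing.} Fix a dataset $d$. For $U\subseteq[n]$ put
\[
R_U=\prod_{i\in U}\frac{p_i(L_i\mid d)}{p_i(L_i\mid d_0)},\qquad
\tilde R_U=\prod_{i\in U}\frac{\tilde p_i(\tilde L_i\mid d)}{\tilde p_i(\tilde L_i\mid d_0)}.
\]
In each product the terms are positive, independent and of mean one. Call $U$ \emph{matched} if $R_U=\tilde R_U$. The set $[n]$ is matched, because both sides are the density of $\PP_d$ with respect to $\PP_{d_0}$ on $\sigma(L)=\sigma(\tilde L)$. If $U$ is matched, then so are $U\cap S_t$ and $U\setminus S_t$, since \eqref{eq:sigma} gives
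\[
R_{U\cap S_t}=\E[R_U\mid L_{S_t}]=\E[\tilde R_U\mid\tilde L_{S_t}]=\tilde R_{U\cap S_t},
\qquad
R_{U\setminus S_t}=\frac{R_U}{R_{U\cap S_t}}=\tilde R_{U\setminus S_t}.
\]

The columns of $A$ are distinct. Indeed, if columns $i\ne j$ were equal, every generator of $\F$ would contain both indices or neither. Differences preserve this property, so $\{i\}$ would not lie in $\F$.

Now fix $i$, and define
\begin{equation}\label{eq:chain}
U_0=[n],\qquad
U_t=\begin{cases}U_{t-1}\cap S_t,&i\in S_t,\\ U_{t-1}\setminus S_t,&i\notin S_t.\end{cases}
\end{equation}
Every $U_t$ is matched. The set $U_m$ consists of the indices whose column equals column $i$, so $U_m=\{i\}$. Thus $R_{\{i\}}=\tilde R_{\{i\}}$.

\medskip
\textbf{Step 3. Taking logarithms.} By \eqref{eq:prior}, $\log R_{\{i\}}$ equals $\langle\lambda_i(d)-\lambda_i(d_0),T_i(L_i)\rangle$ plus a constant, and likewise for the fit. Letting $d$ run through $d_1,\dots,d_N$ gives
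\[
H_i^\top T_i(L_i)=\tilde H_i^\top\tilde T_i(\tilde L_i)+\text{const}.
\]
By Assumption~\ref{a4}, $H_i^\top$ has a left inverse. Hence $T_i(L_i)=M_i\tilde T_i(\tilde L_i)+\text{const}$ for some $k_i\times\tilde k_i$ matrix $M_i$. If $u^\top M_i=0$, then $\langle u,T_i(L_i)\rangle$ is constant, so $u=0$ by Assumption~\ref{a3}. Thus $M_i$ has rank $k_i$, and $k_i\le\tilde k_i$. As $\sum_ik_i=\sum_i\tilde k_i$, every $M_i$ is square and invertible. This is \eqref{eq:id} with $P_i=M_i^{-1}$.
\end{proof}

\textbf{Intuition.} Let $n=4$, $S_1=\{1,2\}$ and $S_2=\{2,3\}$. The first task splits the full ratio into $R_{\{1,2\}}$ and $R_{\{3,4\}}$. The second splits each of these into its two terms. Even $L_4$, which no task uses, is recovered as the last quotient.

\subsection{Proof of Theorem~\ref{thm:uic}}\label{app:uic}

\begin{proof}
\textbf{Step 1. Necessity: (i)$\Rightarrow$(ii).} Suppose that columns $i\ne j$ are equal. Exchange the coordinates $L_{i,1}$ and $L_{j,1}$, together with their terms in \eqref{eq:prior}. Every observed variable has both factors as parents or neither, so its generating function can be composed with the exchange to undo it. This gives a fit. In it, $\tilde T_i(\tilde L_i)$ contains $T_{j,1}(L_{j,1})$, which is independent of $L_i$ and is not constant, by Assumption~\ref{a3}. It is therefore not a function of $L_i$, and \eqref{eq:id} fails for every matrix $P_i$.

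\medskip
\textbf{Step 2. Sufficiency: (ii)$\Rightarrow$(iii)$\Rightarrow$(i).} Since $U\cap S=U\setminus(U\setminus S)$, all the sets in \eqref{eq:chain} lie in $\F$. When the columns are distinct, the last of them is $\{i\}$. This gives (iii), and Theorem~\ref{thm:suff} gives (i).

\medskip
\textbf{Step 3. Matrix form: (ii)$\Leftrightarrow$(iv).} Entry $(i,j)$ of $A^\top A+(J-A)^\top(J-A)$ counts the rows in which columns $i$ and $j$ agree. So the argument of $\mathbf 1(\cdot)$ in \eqref{eq:uic} has zero diagonal, and an off-diagonal entry equals $1$ exactly when the two columns coincide.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:perm}}\label{app:perm}

\begin{proof}
Write $V=L_i$ and $\tilde V=\tilde L_i$, and drop the index $i$ elsewhere. The vectors $V$ and $\tilde V$ have the same dimension, and each has independent coordinates.

\medskip
\textbf{Case (a).} Split $M=P^{-1}$ into blocks $M_{ja}$ by coordinates. Fix $j$ and put $g_a=M_{ja}\tilde T_a$, so that
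\begin{equation}\label{eq:curve}
T_j(V_j)=\sum_ag_a(\tilde V_a)+\text{const}.
\end{equation}
By Assumption~\ref{a3} and the invertibility of $P$, the vector $\tilde T(\tilde V)$ lies in no affine hyperplane. So $g_a$ is nonconstant whenever $M_{ja}\ne0$.

We claim that $g_a'(x)$ and $g_c'(y)$ are linearly dependent for all $a\neq c$ and all $x,y$. Otherwise, choose a linear map $\pi$ to $\R^2$ that keeps them independent. The map $(x',y')\mapsto\pi g_a(x')+\pi g_c(y')$ is then a diffeomorphism on a neighborhood $W$ of $(x,y)$. The event $(\tilde V_a,\tilde V_c)\in W$ has positive probability. Given this event and the other coordinates of $\tilde V$, the image under $\pi$ of the right side of \eqref{eq:curve} has a density on $\R^2$. But the image of the left side lies on a $C^1$ curve, which has area zero. This proves the claim.

Suppose that $M_{ja}\ne0$ and $M_{jc}\ne0$ with $a\ne c$. Choose nonzero derivatives $v=g_a'(x)$ and $w=g_c'(y)$. By the claim they span the same line. Every derivative of every summand in \eqref{eq:curve} lies on that line too, by comparison with $v$ or with $w$. Hence $T_j(V_j)$ lies on an affine line. It has at least two entries, so this contradicts Assumption~\ref{a3}.

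Each block row of $M$ therefore has at most one nonzero block. Since $M$ is invertible and has equally many block rows and block columns, these blocks form a permutation pattern and are invertible. The same then holds for $P$.

\medskip
\textbf{Case (b).} Since $P$ is square, each coordinate of $\tilde V$ also has one statistic. So both $\xi=T(V)$ and $P\xi+b$ have independent entries. Let $\psi_j(s)=\log\E e^{s\xi_j}$. This is finite at $0$ and at each $\lambda_j(d)-\lambda_j(d_0)$, and one of these differences is nonzero by Assumption~\ref{a4}. Hence $\psi_j$ is finite and smooth on an open interval $I_j$. There $\psi_j''>0$, because it is the variance of the nonconstant variable $\xi_j$ under an equivalent law.

On the open set where $\theta=P^\top\eta$ lies in $\prod_jI_j$, we have
\[
\log\E e^{\langle\eta,P\xi\rangle}=\sum_j\psi_j(\theta_j).
\]
By independence, the left side is a sum of functions of single entries of $\eta$. Differentiating in $\eta_a$ and $\eta_c$, with $a\ne c$, gives
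\[
\sum_jP_{aj}P_{cj}\,\psi_j''(\theta_j)=0\qquad\text{for all }\theta\in\prod_jI_j .
\]
If one coefficient $P_{aj}P_{cj}$ is nonzero, then at least two are, since $\psi_j''>0$. For each such $j$, varying $\theta_j$ alone shows that $\psi_j''$ is constant. A Laplace transform on an open interval determines the measure, so $\xi_j$ is Gaussian. This gives two Gaussian entries, which is excluded. Hence each column of the invertible matrix $P$ has exactly one nonzero entry, as required.

\medskip
\textbf{The remaining assertions.} In a regular model, a non-monotone scalar statistic $T_j$ has a critical point $x$. The event $|V_j-x|\le\delta$ has probability at least $\kappa\delta$ for some $\kappa>0$ and all small $\delta$. On this event, $T_j(V_j)$ lies in an interval of length $o(\delta)$. So $T_j(V_j)$ has no bounded density and is not Gaussian.

Finally, restrict attention to regular models, and let each true factor fall under (a) or (b). The two cases upgrade the conclusion of Theorem~\ref{thm:suff} to $\sim_P$ identifiability. The exchange in Appendix~\ref{app:uic} preserves regularity, so necessity holds as well.
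\end{proof}

\end{document}
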